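\documentclass[reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pn}{\hat{\mathbb{P}}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\CF}{\mathrm{CF}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Existence and nonexistence of one-step TMLE]{Existence and nonexistence of one-step TMLE for weighted averages of local type}
\author{Claude}
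\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
One-step targeted maximum likelihood estimation (TMLE) moves an initial estimate along a universal least favorable path. We determine when this path exists for weighted averages of local type. These are ratios of integrals of smooth functions of a positive density and finitely many of its derivatives, with the continuous variables on a torus. Suppose that the parameter is nowhere locally constant and that $k$ is large. Then a two-sided $C^k$ path passes through every $C^k$ density if and only if the von Mises remainder is locally quadratic in $L^2$, and this holds if and only if the parameter can be written without derivatives. For analytic parameters, analytic paths pass through all analytic densities exactly when the efficient influence function involves derivatives of order at most one.

We then study weighted average derivative effects, the continuous-dose analogues of weighted average treatment effects, with a binary outcome and a nondegenerate analytic weight. Their path solves a system of Cauchy--Riemann type. It exists if and only if the initial estimate is analytic in the dose, uniformly in the covariates. We give an example in which the initial estimate is exponentially accurate and the one-step TMLE solves its estimating equation, yet is inconsistent. If the initial estimate has two bounded dose derivatives and satisfies positivity and product rate conditions, Gaussian smoothing at bandwidth $n^{-1/4}$ restores both existence and efficiency.
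\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Targeted maximum likelihood estimation (TMLE) removes the first-order bias of a plug-in estimator by adjusting the fitted distribution until its efficient influence function (EIF) has empirical mean zero \cite{vdLR}. Van der Laan and Gruber \cite{vdLG} proposed to make this adjustment along a single curve, the universal least favorable path, whose score at each point is the EIF at that point. The resulting one-step TMLE is formulated for a general pathwise differentiable parameter, and it has been developed for survival curves and competing risks \cite{CvdL,RvdL}. The curve is specified by a differential equation on a space of densities. The estimator is defined only if that equation has a solution.

Liu, Lopatto and Malenica \cite{LLM} pointed out that existence and uniqueness of the path had not been established in general. They proved both for weighted average treatment effects (WATEs) of a binary treatment. They then deduced from the dynamics that the estimating equation is solved, that the remainder is negligible, and that the estimator is efficient. Other existence results concern finite-state models \cite{Wei} and flows in a reproducing kernel Hilbert space \cite{CLM}. Two questions remain. For which parameters does the path exist? And is there a reason why existence of the path and control of the remainder appear together?

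We answer both questions for a class that contains the smooth WATEs: ratios of integrals of smooth functions of a density on a torus and its derivatives. Suppose that the parameter is nowhere locally constant, and let $m$ be the highest order of a derivative of the density that survives in the EIF. Theorem~\ref{t:class} gives three cases. For a parameter with analytic ingredients and large $k$, they are as follows.
\begin{center}
\begin{tabular}{llll}
\hline
Order & $C^k$ path from $C^k$ data & Analytic path from analytic data & Remainder\\
\hline
$m=0$ & always & always & quadratic in $L^2$\\
$m=1$ & generically none & always & not quadratic\\
$m\ge2$ & generically none & generically none & not quadratic\\
\hline
\end{tabular}
\end{center}
In this class, the bare existence of a $C^k$ path through every $C^k$ density therefore forces uniqueness and a quadratic remainder. It also forces efficiency from bounded initial estimates with error $o_p(n^{-1/4})$, at any true law with nonzero EIF (Corollary~\ref{c:equiv}).

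The obstruction appears as soon as the treatment in a WATE becomes a continuous dose. The treatment contrast is then a derivative, and the estimand is a weighted average derivative effect \cite{HS,PSS,NS}. We take a periodic dose, a binary outcome and a nondegenerate analytic weight. Along the path, the outcome regression and the dose density obey a nonlinear Cauchy--Riemann system. A classical path exists exactly when the initial estimate is analytic in the dose, uniformly in the covariates (Theorem~\ref{t:iff}). This excludes every spline estimate that depends on the dose. Even when the path exists, the one-step TMLE can be inconsistent from an initial estimate whose error is at most $e^{-n}$ in each dose derivative (Theorem~\ref{t:fail}). The additional quantity that matters is the width of the strip of analyticity. Under positivity, derivative bounds and product rate conditions, efficiency holds once this width dominates the initial error and $n^{-1/2}$ (Theorem~\ref{t:eff}). A single Gaussian smoothing achieves this (Lemma~\ref{l:smooth}).

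The ill-posedness of elliptic Cauchy problems goes back to Hadamard \cite{Had}. The closest analytic result is due to M\'etivier \cite{Met}. He showed that a nonhyperbolic first-order system has no local solution for most Sobolev data, even if a loss of nearly half of the derivatives is allowed. The equations here have arbitrary order and nonlocal coefficients, and our proof uses their gradient structure. The divergence between two least favorable paths changes at a rate given, to leading order, by their symmetrized von Mises remainder. We combine this identity with the logarithmic convexity method of \cite{AN,BT}. We also use the abstract Cauchy--Kovalevskaya theorem \cite{Nis}, the parameter trick for analytic regularity \cite{Ang}, and the Fourier norms of Duchon and Robert \cite{DR}. We are not aware of earlier work that connects this kind of ill-posedness with targeting.

Our negative results concern the exact universal path, defined on both sides of the initial estimate and with only the covariate law held fixed, as in \cite{LLM}. They do not concern one-sided paths, a fixed number of discrete updates, or versions of TMLE that leave the dose density unchanged.

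Section~\ref{s:prelim} sets up the models, parameters and paths. Section~\ref{s:main} states the results and applies them to splines. The appendices contain the proofs.

\section{Notation and Preliminaries}\label{s:prelim}

Write $\T=\R/\mathbb Z$ and $P[f]=\int f\,dP$. We observe $n$ independent copies of $O=(X,A,Y)$ with law $P^*$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Statistical Model}\label{s:model}
Let $X\in\T^{d_1}$ and $A\in\T^{d_2}$, where $d_1,d_2\ge0$ and $d=d_1+d_2\ge1$. Let $Y$ take values in a finite set $\mathcal Y$. The law $Q$ of $X$ is fixed and has a smooth positive density. The case $d_1=0$ is the full nonparametric model.

We view the conditional density $p(a,y\mid x)$ as an $\R^{\mathcal Y}$-valued function of $z=(x,a)$. Let $\nu$ be the product of $Q$, Lebesgue measure and counting measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$. Set
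\[
\Pi h(x)=\sum_y\int h(x,a,y)\,da,
\qquad
\M^k=\{p\in C^k(\T^d;\R^{\mathcal Y}):p>0,\ \Pi p=1\}.
\]
A function $h$ is \emph{tangent} if $\Pi h=0$. Let $\V=\R^{\mathcal Y}$ if $d_2\ge1$, and let $\V$ be the subspace of vectors with sum zero if $d_2=0$. Tangent functions take values in $\V$. Densities take values in $\bar p+\V$, where $\bar p\equiv1/|\mathcal Y|$.

For $\rho>0$, let $\M^\omega_\rho$ consist of the $p\in\M^\infty$ that have a bounded holomorphic extension to the strip $\max_i|\Im z_i|<\rho$. It carries the topology of uniform convergence on that strip. Fej\'er approximation shows that $\M^\omega_\rho$ is dense in every $\M^k$.

\subsection{Weighted Averages of Local Type}

\begin{definition}\label{d:local}
A parameter is of \emph{local type} if, for some integer $\ell\ge0$, it has the form $\psi=N/\Omega$ with
\[
I(p)=\int G_I\bigl(z,(\partial^\alpha p(z))_{|\alpha|\le\ell}\bigr)\,Q(dx)\,da,
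\qquad I\in\{N,\Omega\}.
\]
Here $G_N$ and $G_\Omega$ are $C^\infty$ wherever the argument $p(z)$ is positive, and $\Omega>0$ on $\M^\ell$. The parameter is \emph{analytic} if $G_N$, $G_\Omega$ and the density of $Q$ are real-analytic.
\end{definition}

A WATE with a smooth positive weight is an example with $\ell=0$: take $d_2=0$, and let $Y$ record both the binary treatment and the outcome. Entropy and integrated powers of a density also have $\ell=0$. Average derivatives and the Fisher information for location have $\ell=1$.

\subsection{Efficient Influence Functions}
Let $\mathcal J$ be the set of points $(z,(v_\alpha)_{|\alpha|\le2\ell})$ such that $v_0\in\bar p+\V$ is positive and $v_\alpha\in\V$ for $\alpha\ne0$. Integration by parts gives smooth maps $E_N,E_\Omega\colon\mathcal J\to\V$, the Euler--Lagrange expressions, such that
\begin{equation}\label{e:EL}
dI(p)[h]=\langle E_I(p),h\rangle,\qquad I\in\{N,\Omega\},
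\end{equation}
for $p\in\M^{2\ell}$ and $\V$-valued $h\in C^\ell$. Here $E_I(p)$ means $E_I$ evaluated at $v_\alpha=\partial^\alpha p(z)$. The EIF relative to smooth submodels is
\begin{equation}\label{e:EIF}
D(p)=\Gamma(p)-\Pi\bigl(p\,\Gamma(p)\bigr),
\qquad
\Gamma(p)=\frac{E_N(p)-\psi(p)E_\Omega(p)}{\Omega(p)}.
\end{equation}
Indeed, $\Pi(pD(p))=0$, and $d\psi(p)[h]=\langle D(p),h\rangle$ for all smooth tangent $h$. These two properties determine $D$ from $\psi$.

\begin{definition}
The \emph{order} $m$ is the largest $|\alpha|$ for which $E_N$ or $E_\Omega$ depends on $v_\alpha$ somewhere in $\mathcal J$. We set $m=0$ if there is no such $\alpha$.
\end{definition}

Thus $m\le2\ell$. For example, $\int(\partial p)^2/p$ has $E_N=(\partial p)^2/p^2-2\partial^2p/p$ and $m=2$.

The von Mises remainder is
\[
R(\tilde p,p)=\psi(\tilde p)-\psi(p)+\langle D(\tilde p),p\rangle.
\]
We call it \emph{quadratic at} $p\in\M^k$ if $|R(\tilde p,p)|\le C\|\tilde p-p\|^2$ for all $\tilde p$ in a neighborhood of $p$ in $\M^k$. On a small neighborhood, $\|\tilde p-p\|$ is comparable to the Hellinger distance.

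\begin{definition}\label{d:path}
Let $s\ge2\ell$. A (universal least favorable) \emph{path in $\M^s$ through $p$} is a family $(p_t)_{|t|\le T}\subset\M^s$, with $T>0$ and $p_0=p$, that is bounded in $C^s$, continuous in the uniform norm, and satisfies
\begin{equation}\label{e:flow}
\partial_t\log p_t=D(p_t)
\end{equation}
pointwise. The path is \emph{analytic} if it is bounded in $\M^\omega_{\rho'}$ for some $\rho'>0$.
\end{definition}

The definition requires neither uniqueness nor continuous dependence on $p$. We say that the path is unique if any two paths through $p$ agree on their common interval.

\subsection{Weighted Average Derivative Effect}\label{s:wade}
In our main example no derivatives are taken in $x$, so we allow any compact metric covariate space $\mathcal X$ and any law $Q$ on it. Let $A\in\T$ and $Y\in\{0,1\}$. Let $q(a,x)=\E[Y\mid A=a,X=x]$, and let $g(a,x)$ be the conditional density of the dose. A \emph{nuisance pair} is a map $U=(q,g)\colon\T\times\mathcal X\to(0,1)\times(0,\infty)$ such that $U$ and $\partial_aU$ are continuous and $\int g\,da=1$.

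For a positive weight function $\lambda$, put $W(u)=u\lambda(u)$ and
\begin{equation}\label{e:wade}
\psi(Q,U)=\frac{\E[\lambda(g)\,\partial_aq]}{\E[\lambda(g)]}
=\frac1\Omega\iint W(g)\,\partial_aq\,da\,dQ,
\qquad
\Omega=\iint W(g)\,da\,dQ.
\end{equation}
The choice $\lambda\equiv1$ gives the average derivative effect, and $\lambda(u)=u$ gives a density-weighted version.

Integrating by parts in $a$ gives
\[
d\psi[\delta q,\delta g]=\frac1\Omega\iint W'(g)\bigl\{(\partial_aq-\psi)\,\delta g-\partial_ag\,\delta q\bigr\}\,da\,dQ.
\]
The corresponding score is $\delta g/g+(y-q)\,\delta q/\{q(1-q)\}$. Hence the EIF with $Q$ fixed is
\begin{equation}\label{e:wadeEIF}
D=\frac1\Omega\Bigl\{-W'(g)\frac{\partial_ag}{g}(y-q)+W'(g)(\partial_aq-\psi)-\gamma(x)\Bigr\},
\end{equation}
where $\gamma(x)=\int gW'(g)(\partial_aq-\psi)\,da$. When $Q$ is unknown, the EIF is
\[
D_\full=D+D_X,\qquad D_X(x)=\frac1\Omega\int W(g)(\partial_aq-\psi)\,da.
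\]
Equating the score with \eqref{e:wadeEIF} turns \eqref{e:flow} into the system
\begin{equation}\label{e:CR}
\partial_tq=-\frac{q(1-q)W'(g)}{g\,\Omega_t}\,\partial_ag,
\qquad
\partial_tg=\frac{g}{\Omega_t}\bigl\{W'(g)(\partial_aq-\psi_t)-\gamma_t(x)\bigr\}.
\end{equation}
The opposite signs in front of $\partial_ag$ and $\partial_aq$ are those of the Cauchy--Riemann equations. A \emph{classical path} is a family of nuisance pairs $(U_t)_{|t|\le T}$ that solves \eqref{e:CR}, with $U$, $\partial_tU$ and $\partial_aU$ jointly continuous in $(t,a,x)$.

\section{Main Results}\label{s:main}

\subsection{Notation}
A property holds for \emph{generic} $p$ if it holds outside a countable union of nowhere dense sets. The spaces $\M^k$ and $\M^\omega_\rho$, and their open subsets, are Baire spaces. A generic property therefore holds on a dense set.

In the setting of Section~\ref{s:wade}, define
\[
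|U|_\rho=\sum_{j=0}^2\ \sup_{|\Im a|<\rho,\ x\in\mathcal X}|\partial_a^jU(a,x)|
\]
if $U$ has a continuous extension to this domain that is holomorphic in $a$. Set $|U|_\rho=\infty$ otherwise. The norm $|U|_0$ is the same sum over real $a$, for $U$ with two continuous dose derivatives.

We use the cross-fitting scheme of \cite{LLM}. Split the sample into two equal folds. For each fold, compute the initial estimate on the other fold. The marginal law is the known $Q$ in the setting of Section~\ref{s:model}, and it is the fold's empirical covariate law $\hat Q$ in the setting of Section~\ref{s:wade}. Let $D_t$ and $\psi_t$ be the EIF and the parameter along the path, and let $\Pn$ be the fold's empirical measure. The log-likelihood $L(t)=\Pn[\log p_t]$ has derivative $L'(t)=\Pn[D_t]$.

Let $\hat t$ be the first zero of $L'$ reached from $t=0$ in the direction of increasing likelihood. The \emph{one-step TMLE} $\hat\psi_\CF$ is the average of $\psi_{\hat t}$ over the two folds. It is \emph{well defined} if both paths and both zeros exist, and we set it to zero otherwise. The \emph{bias-corrected estimator} is the average of $\psi_0+\Pn[D_0]$ over the folds.

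\subsection{Assumptions}
The first assumption belongs to the classification. The other two belong to the derivative effect.

\begin{assumption}\label{a:nondeg}
The parameter $\psi$ is of local type and is not constant on any nonempty open subset of $\M^\infty$.
\end{assumption}

\begin{assumption}\label{a:weight}
The weight $\lambda\colon(0,\infty)\to(0,\infty)$ is real-analytic, and $W'$ has no zeros.
\end{assumption}

Assumption~\ref{a:weight} covers $\lambda(u)=u^\beta$ for every $\beta\ne-1$.

\begin{assumption}[Initialization at width $\rho_n\ge0$]\label{a:init}
The law $P^*$ has covariate law $Q^*$ and nuisance pair $U^*$, and \eqref{e:wadeEIF} has positive variance at $P^*$. There are constants $\eta,B>0$ such that, with probability tending to one, the initial pair $U_0$ takes values in $[\eta,1-\eta]\times[\eta,1/\eta]$ and satisfies $|U_0|_{\rho_n}\le B$. The errors $\eps_j=\|\partial_a^j(U_0-U^*)\|_{L^2(da\otimes Q^*)}$ satisfy
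\[
\eps_1=o_p(1),\qquad \eps_0(\eps_0+\eps_1)=o_p(n^{-1/2}).
\]
\end{assumption}

The widths $\rho_n$ are deterministic. At width zero the assumption involves no analyticity, and it already makes the bias-corrected estimator efficient (Lemma~\ref{l:onestep}).

\subsection{Results}
Our first theorem classifies the parameters of local type by their order.

\begin{theorem}\label{t:class}
Suppose that Assumption~\ref{a:nondeg} holds.
\begin{enumerate}
\item Let $m=0$. Then $\psi$ has a representation as a ratio of integrals of smooth functions of $(z,p(z))$ alone. For every $k\ge2\ell$ and $p\in\M^k$, there is a unique path in $\M^k$ through $p$, and the remainder is quadratic at $p$.
\item Let $m\ge1$. There is a nonempty open set $\mathcal U\subset\M^{2\ell}$ such that the following holds for all integers $s,k$ with $4\ell+1\le s\le k<2s$. For generic $p\in\mathcal U\cap\M^k$, there is no path in $\M^s$ through $p$. The remainder is not quadratic at any point of $\mathcal U\cap\M^k$. If $\psi$ is analytic, then $\mathcal U\cap\M^k$ is dense in $\M^k$.
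\item Let $\psi$ be analytic and $\rho>0$. If $m\le1$, there is an analytic path through every $p\in\M^\omega_\rho$. If $m\ge2$, there is no analytic path through a generic $p\in\M^\omega_\rho$.
\end{enumerate}
\end{theorem}

In part (2), the path is allowed to be arbitrarily short and to lose almost half of the derivatives of the initial estimate. The theorem shows that the properties obtained together for WATEs in \cite{LLM} all follow, in this class, from existence.

\begin{corollary}\label{c:equiv}
Suppose that Assumption~\ref{a:nondeg} holds, and fix $k\ge4\ell+1$. The following are equivalent.
\begin{enumerate}
\item[(a)] There is a path in $\M^k$ through every $p\in\M^k$.
\item[(b)] The remainder is quadratic at every $p\in\M^k$.
\item[(c)] The order $m$ is zero.
\item[(d)] The parameter is a ratio of integrals of smooth functions of $(z,p(z))$ alone, with a positive denominator.
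\end{enumerate}
Suppose that these conditions hold, and use (d) to evaluate $\psi$ and $D$ at continuous densities. Let $P^*$ have marginal $Q$ and conditional density $p^*\in\M^{2\ell}$, with $D(p^*)\ne0$. Let the initial estimates $p_0\in\M^0$ take values in a fixed compact subset of $(0,\infty)$ and satisfy $\|p_0-p^*\|=o_p(n^{-1/4})$. Then $\hat\psi_\CF$ is well defined with probability tending to one, and
\[
\hat\psi_\CF-\psi(p^*)=\frac1n\sum_{i=1}^nD(p^*)(O_i)+o_p(n^{-1/2}).
\]
\end{corollary}

For the derivative effect \eqref{e:wade}, we can identify every initial estimate that admits a path. Only one derivative of the path is assumed.

\begin{theorem}\label{t:iff}
Suppose that Assumption~\ref{a:weight} holds. Let $Q$ be any law on $\mathcal X$ and let $U_0$ be any nuisance pair. A classical path through $U_0$ exists if and only if $|U_0|_\rho<\infty$ for some $\rho>0$. In that case the path is unique.
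\end{theorem}

An estimate that is suitably bounded on a strip of half-width $\rho$ has a path of duration at least $c\rho$. The estimator is efficient when this exceeds the time needed for targeting.

\begin{theorem}\label{t:eff}
Suppose that Assumption~\ref{a:weight} holds, and that Assumption~\ref{a:init} holds at widths $\rho_n\to0$ with
\begin{equation}\label{e:width}
\eps_0+n^{-1/2}=o_p(\rho_n).
\end{equation}
Then $\hat\psi_\CF$ is well defined with probability tending to one, and
\begin{equation}\label{e:AL}
\hat\psi_\CF-\psi(P^*)=\frac1n\sum_{i=1}^nD_\full(O_i;P^*)+o_p(n^{-1/2}).
\end{equation}
The average over the folds of $\Pn[D_\full(\cdot\,;\hat Q,U_{\hat t})^2]$ converges in probability to the variance of $D_\full(O;P^*)$. Consequently, Wald intervals are asymptotically valid.
\end{theorem}

For a very accurate initial estimate, \eqref{e:width} reduces to $\sqrt n\rho_n\to\infty$. The last theorem shows that the scale $n^{-1/2}$ cannot be lowered, even with exponential accuracy.

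\begin{theorem}\label{t:fail}
Let $\lambda\equiv1$ and $\mathcal X=\{0,1\}$. There is a law $P^*$ with the following property. For every positive sequence $\rho_n=o(n^{-1/2})$, there are deterministic initial pairs $U_0=U_{0,n}$ such that:
\begin{enumerate}
\item Assumption~\ref{a:init} holds at width $\rho_n$. For each $j\ge0$ and all large $n$, we have $\|\partial_a^j(U_0-U^*)\|_\infty\le e^{-n}$.
\item The one-step TMLE is well defined with probability tending to one. In each fold, $\|U_{\hat t}-U^*\|_\infty=O_p(n^{-1/2})$.
\item The bias-corrected estimator is efficient, whereas
\[
\liminf_{n\to\infty}\Pr\bigl(\hat\psi_\CF-\psi(P^*)>n\bigr)\ge\frac14.
\]
\end{enumerate}
\end{theorem}

In this example, targeting amplifies an exponentially small oscillation until its amplitude reaches the noise level $n^{-1/2}$. The fitted law remains close to the truth, but its dose derivative does not.

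\subsection{Spline Estimation}
Splines are the worked example of a valid initialization in \cite{LLM}. For derivative effects they cannot be used directly.

\begin{corollary}
Suppose that Assumption~\ref{a:weight} holds. For every $x$, let $q_0(\cdot,x)$ and $g_0(\cdot,x)$ be piecewise polynomials with finitely many knots. If there is a classical path through $U_0$, then $U_0$ does not depend on $a$, and its EIF vanishes identically.
\end{corollary}

Indeed, by Theorem~\ref{t:iff} these functions are analytic. Each is therefore a single periodic polynomial, and hence a constant. The remedy uses a bandwidth that depends only on $n$.

\begin{lemma}\label{l:smooth}
Suppose that $\tilde U$ satisfies Assumption~\ref{a:init} at width zero. Define
\[
U_0(a,x)=\frac1{\sqrt{2\pi}}\int_\R\tilde U(a-n^{-1/4}u,x)\,e^{-u^2/2}\,du.
\]
Then $U_0$ satisfies Assumption~\ref{a:init} at width $\rho_n=n^{-1/4}$, and \eqref{e:width} holds.
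\end{lemma}

Under Assumption~\ref{a:weight}, Theorem~\ref{t:eff} therefore applies after smoothing to every estimator that satisfies Assumption~\ref{a:init} at width zero, whether or not it is a spline.

\appendix

\section{Targeting Along a Given Path}

Let $P_t$ be the joint law at time $t$ along a path. The score of the path is $D_t$, and $P_t[D_t]=0$. Differentiation gives
\begin{equation}\label{e:ident}
\partial_t\psi_t=P_t[D_t^2]=-P_t[\partial_tD_t].
\end{equation}
The next lemma compares the one-step TMLE with the bias-corrected estimator. Its first part follows the curvature argument of \cite{LLM}.

\begin{lemma}\label{l:target}
Let $\mathcal G$ be a $\sigma$-field given which the observations in a fold are independent. Let $\bar P$ be the average of their conditional laws, and let $T_n\le1$ be deterministic. Suppose that, on a $\mathcal G$-measurable event of probability tending to one, there is a $\mathcal G$-measurable path on $[-T_n,T_n]$ with
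\[
|D_t|+|\partial_tD_t|+T_n|\partial_t^2D_t|\le C,\qquad P_0[D_0^2]\ge c.
\]
Put $\delta=\mathrm{TV}(P_0,\bar P)+n^{-1/2}$, and suppose that $\delta=o_p(T_n)$. Then there is $c_1>0$ such that, with probability tending to one, $L''\le-c/2$ on $[-c_1T_n,c_1T_n]$ and $L'$ has exactly one zero $\hat t$ there. Moreover,
\[
\hat t=O_p(\delta),\qquad \psi_{\hat t}=\psi_0+\Pn[D_0]+O_p(\delta^2).
\]
\end{lemma}

\begin{proof}
We have
\[
\sup_{|t|\le T_n}\bigl|(\Pn-\bar P)[\partial_tD_t]\bigr|
\le\bigl|(\Pn-\bar P)[\partial_tD_t|_{t=0}]\bigr|+\int_{-T_n}^{T_n}\bigl|(\Pn-\bar P)[\partial_t^2D_t]\bigr|\,dt.
\]
The right side has conditional expectation at most $Cn^{-1/2}$. Since the score is bounded, $\mathrm{TV}(P_t,P_0)\le C|t|$. Hence $\Delta(t)=(\Pn-P_t)[\partial_tD_t]$ satisfies $|\Delta(t)|\le O_p(\delta)+C|t|$, uniformly in $t$.

By \eqref{e:ident}, $L''(t)=-P_t[D_t^2]+\Delta(t)$. The map $t\mapsto P_t[D_t^2]$ is Lipschitz with a fixed constant, so the curvature bound follows for small $c_1$. Also,
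\[
L'(0)=(\Pn-\bar P)[D_0]+(\bar P-P_0)[D_0]=O_p(\delta)=o_p(T_n).
\]
The zero therefore exists, is unique, and is $O_p(\delta)$. Finally, \eqref{e:ident} gives $\partial_t(\psi_t+L'(t))=\Delta(t)$. Integrate this from $0$ to $\hat t$.
\end{proof}

\section{Proof of Theorem~\ref{t:class}}

The main step is an inequality between any two densities that lie on paths. We then show that high-frequency perturbations violate it. Densities that lie on paths must therefore be rare.

\subsection{The Hessian}
For $|\alpha|\le m$, define
\[
C_\alpha(p)=\frac{(\partial_{v_\alpha}E_N)(p)-\psi(p)\,(\partial_{v_\alpha}E_\Omega)(p)}{\Omega(p)}.
\]
This is a continuous function of $z$ with values in the linear maps of $\V$. It depends continuously, in the uniform norm, on $p\in\M^{2\ell}$. We write $H^m$ for the $L^2$ Sobolev space of order $m$.

\begin{lemma}\label{l:deriv}
Uniformly for $p$ in a compact subset of $\M^{2\ell}$, and for tangent $f,h,\tilde h\in C^{2\ell}$,
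\begin{align}
d^2\psi(p)[h,\tilde h]&=\sum_{|\alpha|\le m}\langle C_\alpha(p)\partial^\alpha h,\tilde h\rangle+O(\|h\|\,\|\tilde h\|),\label{e:d2}\\
|d^3\psi(p)[f,h,h]|&\le C\|f\|_{C^{2\ell}}\|h\|_{H^m}\|h\|.\label{e:d3}
\end{align}
\end{lemma}

\begin{proof}
Let $I\in\{N,\Omega\}$. By \eqref{e:EL}, $|dI[h]|\le C\|h\|$. Differentiating \eqref{e:EL} gives
\[
d^2I[h,\tilde h]=\sum_{|\alpha|\le m}\langle(\partial_{v_\alpha}E_I)\partial^\alpha h,\tilde h\rangle.
\]
A further derivative in the direction $f$ acts only on the coefficients, so \eqref{e:d3} holds for $I$. The quotient rule gives
\[
\Omega\,d^2\psi[h,\tilde h]=(d^2N-\psi\,d^2\Omega)[h,\tilde h]-d\psi[h]\,d\Omega[\tilde h]-d\psi[\tilde h]\,d\Omega[h].
\]
This proves \eqref{e:d2}. Differentiating once more proves \eqref{e:d3}.
\end{proof}

For $m\ge1$, define the open set
\[
\mathcal U=\{p\in\M^{2\ell}:C_\alpha(p)\not\equiv0\text{ for some }\alpha\text{ with }|\alpha|=m\}.
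\]

\begin{lemma}\label{l:U}
The set $\mathcal U$ is nonempty. If $\psi$ is analytic, then $\mathcal U$ meets each of the spaces $\M^k$, $k\ge2\ell$, and $\M^\omega_\rho$ in a dense open subset.
\end{lemma}

\begin{proof}
We first record two facts about a point $z_0=(x_0,a_0)$. Let $\chi\colon\T^d\to[0,1]$ be a smooth cutoff with small support that equals one near $z_0$. If $d_2\ge1$, fix a smooth probability density $\beta(a)$ that vanishes near $a_0$. If $d_2=0$, put $\beta=0$.

First, every point of $\mathcal J$ over $z_0$ is attained by some $p\in\M^\infty$. Let $\pi$ be the corresponding Taylor polynomial, and put $p_1=\chi\pi+(1-\chi)\bar p$. Then $p=p_1+\beta\bar p\,(1-\Pi p_1)$ is normalized, and it is positive if the support of $\chi$ is small enough.

Second, every smooth tangent $h$ is an $L^2$ limit of smooth tangent functions that vanish near $z_0$. Take $(1-\chi)h+\beta\bar p\,\Pi(\chi h)$ and shrink the support of $\chi$.

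By the definition of $m$ and the first fact, we can choose $p\in\M^\infty$, a point $z_0$, an index with $|\alpha|=m$, and corresponding matrix entries $c_N,c_\Omega$ of $\partial_{v_\alpha}E_N,\partial_{v_\alpha}E_\Omega$ that do not both vanish at $(p,z_0)$. This is an open condition on $p$. By Assumption~\ref{a:nondeg}, we may also arrange that $D(p)\ne0$.

Suppose that $\mathcal U$ is empty. Then $c_N=\psi(\tilde p)c_\Omega$ at $(\tilde p,z_0)$ for every $\tilde p$. In particular, $c_\Omega\ne0$ at $(p,z_0)$, and $\psi(\tilde p)=\psi(p)$ whenever $\tilde p=p$ near $z_0$. Hence $\langle D(p),h\rangle=0$ for all smooth tangent $h$ that vanish near $z_0$. By the second fact this extends to $h=pD(p)$, which contradicts $D(p)\ne0$.

Now let $\psi$ be analytic, and fix one of the stated spaces. It is convex and dense in $\M^{2\ell}$, so it contains some $p_1\in\mathcal U$. For any $p_0$ in the space, a suitable entry of $C_\alpha(p_0+\sigma(p_1-p_0))(z)$ is analytic in $\sigma\in[0,1]$ and nonzero at $\sigma=1$. It is therefore nonzero for some arbitrarily small values of $\sigma$.
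\end{proof}

\begin{lemma}\label{l:osc}
Let $p\in\mathcal U$. For every large integer $M$, there is a real tangent trigonometric polynomial $h_M$ of degree at most $CM$, with at most four Fourier modes and bounded coefficients, such that
\[
\|h_M\|\ge c,\qquad |d^2\psi(p)[h_M,h_M]|\ge cM^m.
\]
\end{lemma}

\begin{proof}
Choose $\xi\in\mathbb Z^d$ with all coordinates nonzero, and $e,\tilde e\in\V$, such that the function
\[
\varsigma(z)=\sum_{|\alpha|=m}(2\pi i\xi)^\alpha\,\tilde e\cdot C_\alpha(p)(z)e
\]
is not identically zero. This is possible because a nonzero polynomial cannot vanish at all such $\xi$. Next choose $\xi'\in\mathbb Z^d$ with $b=\int\varsigma(z)e^{2\pi i\xi'\cdot z}\,Q(dx)\,da\ne0$. Put
\[
f=e\exp(2\pi iM\xi\cdot z),\qquad \tilde f=\tilde e\exp\bigl(2\pi i(\xi'-M\xi)\cdot z\bigr).
\]
For large $M$, their real and imaginary parts are tangent. By \eqref{e:d2}, the complex bilinear extension of the Hessian satisfies $d^2\psi(p)[f,\tilde f]=bM^m+O(M^{m-1})$.

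Thus $|d^2\psi(p)[f_1,f_2]|\ge cM^m$ for some $f_1\in\{\Re f,\Im f\}$ and $f_2\in\{\Re\tilde f,\Im\tilde f\}$. Since the Hessian is symmetric, polarization shows that one of $f_1\pm f_2$ satisfies the second bound. Call it $h_M$. By \eqref{e:d2}, we also have $|d^2\psi(p)[h_M,h_M]|\le CM^m\|h_M\|$, which gives the first bound.
\end{proof}

\subsection{An Inequality Between Two Paths}
For densities $p,\tilde p$, define
\[
J(p,\tilde p)=\langle\tilde p-p,\log\tilde p-\log p\rangle,
\qquad
S(p,\tilde p)=\langle\tilde p-p,D(\tilde p)-D(p)\rangle.
\]
Thus $J$ is the symmetrized Kullback--Leibler divergence, and $S=-R(p,\tilde p)-R(\tilde p,p)$.

We treat two cases together. In the \emph{finite case}, fix $s\ge4\ell+1$. Call a path \emph{$K$-regular} if it is defined on $[-1/K,1/K]$ and satisfies $p_t\ge1/K$ and $\|p_t\|_{C^s}\le K$ there. In the \emph{analytic case}, replace the $C^s$ norm by the supremum over the strip of half-width $1/K$. Every path of the relevant kind is $K$-regular for some integer $K$. Put
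\[
\mathcal L(J)=\log(e+1/J),
\qquad
\omega(J)=
\begin{cases}
1+J^{-m/(2s)}&\text{in the finite case},\\
\mathcal L(J)^m&\text{in the analytic case}.
\end{cases}
\]

\begin{proposition}\label{p:key}
There is a constant $C_K$ such that, whenever $K$-regular paths pass through two distinct densities $p$ and $\tilde p$,
\begin{equation}\label{e:key}
\frac{|S(p,\tilde p)|}{J}\le C_K\Bigl(\mathcal L(J)+\sqrt{\omega(J)\mathcal L(J)}\Bigr),
\qquad J=J(p,\tilde p).
\end{equation}
\end{proposition}

Regularity of the two densities alone gives the bound $C\omega(J)$. The existence of paths replaces $\omega$ by its square root, up to logarithmic terms.

\begin{proof}
Constants may depend on $K$. In both cases, the paths $p_t,\tilde p_t$ are bounded in $C^{4\ell+1}$. By compactness they are continuous in $C^{4\ell}$. By \eqref{e:flow}, they are then $C^1$ curves in $C^{2\ell}$ with bounded velocity. The segments joining them lie in a fixed compact subset of $\M^{2\ell}$.

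\medskip\noindent\textit{Step 1: two identities.}
We suppress $t$ and use a dot for $\partial_t$. Put
\[
h=\tilde p-p,\qquad u=\log\tilde p-\log p,\qquad \mu=\int_0^1p^{1-\sigma}\tilde p^{\,\sigma}\,d\sigma,\qquad w=\sqrt\mu\,u.
\]
Then $h=\mu u$, $c\le\mu\le C$ and $|\dot\mu|\le C$. In particular, $J=\|w\|^2$ is comparable to $\|h\|^2$. Since $\dot u=D(\tilde p)-D(p)$,
\begin{equation}\label{e:Jdot}
\dot J=2\langle h,\dot u\rangle+\int\dot\mu u^2\,d\nu=2S+O(J).
\end{equation}

Let $H=\int_0^1d^2\psi(p+\sigma h)\,d\sigma$. This is a symmetric bilinear form, and $H[h,f]=\langle\dot u,f\rangle$ for tangent $f$. Both $h$ and $\dot h$ are tangent. Hence $S=H[h,h]$, and
\begin{equation}\label{e:Sdot}
\dot S=\dot H[h,h]+2\langle\dot u,\dot h\rangle
=\dot H[h,h]+2\|\dot w\|^2-\int\frac{\dot\mu^2u^2}{2\mu}\,d\nu.
\end{equation}
The second equality follows from $\dot h=\mu\dot u+\dot\mu u$ and $\dot w=\sqrt\mu\,\dot u+\dot\mu u/(2\sqrt\mu)$.

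\medskip\noindent\textit{Step 2: a differential inequality.}
We claim that $\|h\|_{H^m}\le C\omega(J)\|h\|$. In the finite case, this follows from $\|h\|_{H^m}\le C\|h\|^{1-m/s}\|h\|_{H^s}^{m/s}$. In the analytic case, the Fourier coefficients of $h$ decay exponentially. Splitting at frequency $M\ge1$ gives $\|h\|_{H^m}\le CM^m\|h\|+Ce^{-cM}$, and we take $M=C\mathcal L(J)$.

By \eqref{e:d3}, it follows that $|\dot H[h,h]|\le C\omega(J)J$. Where $J>0$, set $\Lambda=S/J$ and $\beta=\dot J/(2J)$. Equation \eqref{e:Jdot} gives $|\beta-\Lambda|\le C$. Since $\dot J=2\langle w,\dot w\rangle$, the Cauchy--Schwarz inequality gives $\|\dot w\|^2\ge\beta^2J$. Using \eqref{e:Sdot} and $\omega\ge1$, we obtain
\begin{equation}\label{e:Ldot}
\dot\Lambda=\frac{\dot S}J-2\beta\Lambda
\ge-C\omega(J)+2\beta(\beta-\Lambda)
\ge-C\omega(J)-C|\Lambda|.
\end{equation}

\medskip\noindent\textit{Step 3: growth of the divergence.}
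Write $\Lambda_0$, $J_0$ and $\omega_0=\omega(J_0)$ for the values at $t=0$. Replacing $(\psi,t)$ by $(-\psi,-t)$ if necessary, we may assume that $\Lambda_0\ge0$. We may also assume that $\Lambda_0$ exceeds a large constant, since otherwise \eqref{e:key} is immediate.

Let $[0,t_1]\subset[0,1/K]$ be the largest interval on which $J>0$ and $\Lambda\ge\Lambda_0/2$. On this interval $\beta\ge\Lambda_0/4$, so
\[
J(t)\ge J_0\,e^{\Lambda_0t/2}.
\]
In particular, $J$ stays positive and $\omega(J(t))\le\omega_0$. Integrating \eqref{e:Ldot} gives $\Lambda(t)\ge e^{-Ct}\Lambda_0-C\omega_0t$. Therefore $t_1\ge c\min\{1,\Lambda_0/\omega_0\}$.

On the other hand, $J(t_1)\le C$, so $\Lambda_0t_1\le C\mathcal L(J_0)$. Combining the two bounds gives $\min\{\Lambda_0,\Lambda_0^2/\omega_0\}\le C\mathcal L(J_0)$, which implies \eqref{e:key}.
\end{proof}

\subsection{Conclusion}
Integrating \eqref{e:EL} along a segment gives
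\begin{equation}\label{e:line}
I(p)=I(\bar p)+\int_0^1\bigl\langle E_I\bigl(\bar p+\sigma(p-\bar p)\bigr),\,p-\bar p\bigr\rangle\,d\sigma,
\qquad I\in\{N,\Omega\}.
\end{equation}
The right side involves only derivatives of $p$ of order at most $m$.

\begin{proof}[Proof of Theorem~\ref{t:class}]
(1) If $m=0$, then \eqref{e:line} is the required representation. By \eqref{e:EIF}, the map $p\mapsto pD(p)$ is locally Lipschitz from $\M^k$ into the tangent functions of class $C^k$. Picard's theorem gives a path. The map is also locally Lipschitz in the uniform norm, which gives uniqueness. The remainder bound follows from \eqref{e:d2} and Taylor's theorem. The constants there are locally uniform, because the coefficients are smooth functions of $(z,p(z))$, $\psi$ and $1/\Omega$.

(2) Let $\mathcal E_K$ be the closure in $\M^k$ of the set of $p\in\M^k$ through which a $K$-regular path passes. Since $S$ and $J$ are continuous, \eqref{e:key} holds for all distinct $p,\tilde p\in\mathcal E_K$.

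Suppose that some $p\in\mathcal U$ is an interior point of $\mathcal E_K$. Take $h_M$ from Lemma~\ref{l:osc}, and set
\[
\tilde p=p+\delta_Mh_M,\qquad \delta_M=M^{-k-1/2}.
\]
Then $\tilde p\to p$ in $C^k$, so $\tilde p\in\mathcal E_K$ for large $M$. We have $J\asymp\delta_M^2$. By \eqref{e:d2} and the continuity of the $C_\alpha$,
\[
S(p,\tilde p)=\delta_M^2\int_0^1d^2\psi(p+\sigma\delta_Mh_M)[h_M,h_M]\,d\sigma
=\delta_M^2\bigl(d^2\psi(p)[h_M,h_M]+o(M^m)\bigr).
\]
The left side of \eqref{e:key} is thus at least $cM^m$. The right side is
\[
O\bigl(M^{m(k+1/2)/(2s)}\log M\bigr)=o(M^m),
\]
because $2s\ge k+1$. This is a contradiction. Hence $\mathcal E_K\cap\mathcal U$ is nowhere dense for every $K$, which proves generic nonexistence.

If the remainder were quadratic at $p\in\mathcal U\cap\M^k$, then the expansion
\[
R(p+\eps h,p)=-\tfrac12\eps^2d^2\psi(p)[h,h]+o(\eps^2)
\]
would give $|d^2\psi(p)[h,h]|\le C\|h\|^2$ for all smooth tangent $h$. This contradicts Lemma~\ref{l:osc}. The remaining claims about $\mathcal U$ are in Lemma~\ref{l:U}.

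(3) Existence for $m\le1$ is Lemma~\ref{l:CK}(a). For $m\ge2$, repeat the argument of part (2) in $\M^\omega_\rho$, using the analytic case of Proposition~\ref{p:key}. Take $\delta_M=e^{-bM}$, with $b$ so large that $\delta_Mh_M\to0$ uniformly on the strip. The right side of \eqref{e:key} is now $O(M+M^{(m+1)/2})=o(M^m)$, which is again a contradiction. Finally, the complement of $\mathcal U$ in $\M^\omega_\rho$ is nowhere dense by Lemma~\ref{l:U}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:equiv}]
By Theorem~\ref{t:class}(2), each of (a) and (b) implies (c). By \eqref{e:line}, (c) implies (d). The proof of Theorem~\ref{t:class}(1), applied to the representation in (d), gives (a) and (b).

For the last claim, consider densities with values in a fixed compact interval of $(0,\infty)$ whose interior contains the ranges of $p_0$ and $p^*$. On this set, $N$ and $\Omega$ are Lipschitz in $L^2$. With probability tending to one, $\Omega\ge\Omega(p^*)/2$ on the segment from $p^*$ to $p_0$ and on a uniform ball of fixed radius about $p_0$. Picard's theorem in $C^0$ gives a path on a fixed interval. Along it, $D_t$ and its first two time derivatives are bounded. Moreover,
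\[
\|D(p_0)-D(p^*)\|\le C\|p_0-p^*\|,\qquad |R(p_0,p^*)|\le C\|p_0-p^*\|^2.
\]
Apply Lemma~\ref{l:target} with $\mathcal G$ generated by the other fold and $\bar P=P^*$. Here $\delta=o_p(n^{-1/4})$, so
\[
\psi_{\hat t}-\psi(p^*)=\Pn[D(p^*)]+(\Pn-P^*)[D(p_0)-D(p^*)]+R(p_0,p^*)+o_p(n^{-1/2}).
\]
The second term on the right is $o_p(n^{-1/2})$ by the conditional Chebyshev inequality, and the third is $o_p(n^{-1/2})$ by the bound above. Average over the folds.
\end{proof}

\section{Proof of Theorem~\ref{t:iff}}

The coefficients $\Omega_t$, $\psi_t$ and $\gamma_t(x)$ in \eqref{e:CR} are not known to be analytic in $t$. We therefore prove analyticity in $a$ directly, by the parameter trick of \cite{Ang}. The argument is local in $a$, so the obstruction does not come from periodicity.

\begin{lemma}\label{l:reg}
Suppose that Assumption~\ref{a:weight} holds. Let $(U_t)_{|t|\le T}$ be a classical path, and let $T'<T$. For some $\rho>0$, the map $t\mapsto U_t$ is continuous on $[-T',T']$ in the norm $|\cdot|_\rho$, which is finite there.
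\end{lemma}

\begin{proof}
Write \eqref{e:CR} as $\partial_tU=\mathbf A(t,U)\partial_aU+\mathbf f(t,x,U)$, where
\[
\mathbf A=\frac{W'(g)}{\Omega_t}\begin{pmatrix}0&-q(1-q)/g\\ g&0\end{pmatrix},
\qquad
\mathbf f=-\frac g{\Omega_t}\begin{pmatrix}0\\W'(g)\psi_t+\gamma_t(x)\end{pmatrix}.
\]
We regard $\Omega_t$, $\psi_t$ and $\gamma_t(x)$ as given continuous functions. Then $\mathbf A$ and $\mathbf f$ are continuous, and they are holomorphic in $U$ near the compact range of the path. The eigenvalues of $\mathbf A$ on that range are $\pm iW'(g)\sqrt{q(1-q)}/\Omega_t$. They are imaginary and bounded away from zero.

Fix $(t_0,a_0,x)$ with $|t_0|\le T'$. The constants $C$, $r$ and $\eps_*$ below do not depend on this point. Put $U^\circ=U_{t_0}(a_0,x)$, $\mathbf A_0=\mathbf A(t_0,U^\circ)$ and $\mathcal D=\partial_t-\mathbf A_0\partial_a$. After diagonalizing $\mathbf A_0$ and rescaling $a$, the operator $\mathcal D$ consists of the Cauchy--Riemann operator and its conjugate.

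Let $\mathbb D$ be the unit disc in the $(t,a)$ plane. The Cauchy transform maps $L^4(\mathbb D)$ boundedly into $W^{1,4}(\mathbb D)$, and it inverts the Cauchy--Riemann operator on compactly supported functions \cite[Chapter 4]{AIM}. We obtain a linear map $\mathcal K\colon L^4(\mathbb D;\mathbb C^2)\to W^{1,4}(\mathbb D;\mathbb C^2)$ of norm at most $C$, with $\mathcal K\mathcal Dw=w$ for $w\in C^1_c(\mathbb D)$.

For small $r>0$, let
\[
v(t,a)=r^{-1}\bigl(U_{t_0+rt}(a_0+ra,x)-U^\circ\bigr).
\]
Its $C^1$ norm on $\mathbb D$ is at most $C$. Fix $\chi\in C_c^\infty(\mathbb D)$ with $\chi(0,0)=1$. For small real $\eps$, put $v^\eps(t,a)=v(t,a+\eps\chi(t,a))$. The chain rule gives $\mathcal Dv^\eps=\mathcal R(\eps,v^\eps)$, where
\[
\mathcal R(\eps,V)=\Bigl[\frac{\mathbf A(t_0+rt,U^\circ+rV)+\eps\,\partial_t\chi\,\mathrm{Id}}{1+\eps\,\partial_a\chi}-\mathbf A_0\Bigr]\partial_aV+\mathbf f(t_0+rt,x,U^\circ+rV).
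\]
Since $v^\eps-v$ has compact support in $\mathbb D$, it is a fixed point of
\[
\mathcal T_\eps(w)=\mathcal K\bigl[\mathcal R(\eps,v+w)-\mathcal R(0,v)\bigr].
\]

Now allow $\eps$ to be complex, and let $w$ range over the unit ball of $W^{1,4}(\mathbb D;\mathbb C^2)$. This space embeds in $C(\overline{\mathbb D})$, so $\mathcal T_\eps(w)$ is holomorphic in $(\eps,w)$ for small $r$ and $|\eps|$. The matrix in square brackets tends uniformly to zero as $r,\eps\to0$. Its derivative in $V$ is $O(r)$, and so is that of the last term of $\mathcal R$. We can therefore fix $r$ and $\eps_*>0$ such that, for $|\eps|<\eps_*$, the map $\mathcal T_\eps$ is $\frac14$-Lipschitz on the ball and $\|\mathcal T_\eps(0)\|_{W^{1,4}}\le\frac14$. Its iterates from zero converge uniformly in $\eps$. The unique fixed point $w_\eps$ in the ball is thus holomorphic in $\eps$.

As real $\eps$ tends to zero, $v^\eps-v\to0$ in $C^1$. Hence $v^\eps-v=w_\eps$ for small real $\eps$. Evaluating at the origin gives
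\[
U_{t_0}(a_0+r\eps,x)=U^\circ+r\,w_\eps(0,0).
\]
So $U_{t_0}(\cdot,x)$ is analytic at $a_0$, and its Taylor series converges and is uniformly bounded on a disc of radius $r\eps_*$. These series define a bounded extension to a strip that does not depend on $(t_0,x)$. On any narrower strip, Vitali's theorem shows that the extension and its derivatives are continuous in $(t_0,x)$, uniformly in $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:iff}]
Necessity is Lemma~\ref{l:reg}. Sufficiency follows from Lemma~\ref{l:CK}(b) after decreasing $\rho$.

For uniqueness, let two classical paths $U,\tilde U$ agree at an interior time $t_0$. By Lemma~\ref{l:reg}, for small $\rho$ and $t$ near $t_0$, both lie in the ball about $U_{t_0}$ on which the vector field satisfies \eqref{e:ovs}. By the identity theorem, the integrated equation holds on the strip. Apply \eqref{e:ovs} $j$ times, lowering $\sigma$ from $1$ to $1/2$ in equal steps. This gives
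\[
|U_t-\tilde U_t|_{\rho/2}\le C\,\frac{(Cj|t-t_0|/\rho)^j}{j!}.
\]
For $t$ close to $t_0$, the right side tends to zero as $j\to\infty$. The set of interior times at which the paths agree is therefore open as well as closed.
\end{proof}

\section{Proofs of Theorem~\ref{t:eff} and Lemma~\ref{l:smooth}}

Fix a fold. Let $\mathcal G$ be generated by the other fold and by the covariates in this fold. Then $\bar P$ has marginal $\hat Q$ and nuisance pair $U^*$. Let $\delta_j$ be the error $\eps_j$ computed with $\hat Q$ in place of $Q^*$. Markov's inequality, applied conditionally on the other fold, gives $\delta_j=O_p(\eps_j)$. A star denotes evaluation at $P^*$.

We first record the standard analysis of the bias-corrected estimator.

\begin{lemma}\label{l:onestep}
Suppose that Assumption~\ref{a:weight} holds, and that Assumption~\ref{a:init} holds at any width. Then $\bar P[(D_0-D^*)^2]=o_p(1)$, and
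\[
\psi_0+\Pn[D_0]-\psi(P^*)=\Pn[D_\full^*]+o_p(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $h=p^*-p_0$ be the difference of the conditional densities. Pointwise, we have $|h|\le C|U_0-U^*|$ and
\[
|\partial_ah|\le C|U_0-U^*|+C|\partial_a(U_0-U^*)|.
\]
On the segment from $p_0$ to $p^*$, the densities are bounded above and below and have bounded dose derivatives. The integrand of the numerator $N$ in \eqref{e:wade} has the form $b(p)\cdot\partial_ap$ with $b$ smooth, and the integrand of $\Omega$ is a smooth function of $p$.

The second derivatives of $N$ and $\Omega$ in the direction $h$ are therefore $O(\delta_0(\delta_0+\delta_1))$. After integration by parts, their first derivatives are $O(\delta_0)$. Since $\bar P[D_0]=d\psi(p_0)[h]$, Taylor's theorem gives
\[
\psi_0+\bar P[D_0]-\psi(\hat Q,U^*)=O\bigl(\delta_0(\delta_0+\delta_1)\bigr)=o_p(n^{-1/2}).
\]
The delta method for a ratio of sample means gives
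\[
\psi(\hat Q,U^*)-\psi(P^*)=\Pn[D_X^*]+O_p(n^{-1}).
\]
These bounds also show that $\Omega_0\to\Omega^*$ and $\psi_0\to\psi(P^*)$ in probability. By \eqref{e:wadeEIF},
\[
\bar P[(D_0-D^*)^2]\le C\bigl(\delta_0^2+\delta_1^2+|\Omega_0-\Omega^*|^2+|\psi_0-\psi(P^*)|^2\bigr)=o_p(1).
\]
Finally, $\bar P[D^*]=0$. The conditional Chebyshev inequality then gives $(\Pn-\bar P)[D_0]=\Pn[D^*]+o_p(n^{-1/2})$. Add the three expansions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:eff}]
With probability tending to one, Lemma~\ref{l:CK}(b) gives a path on $|t|\le T_n=c\rho_n$ with $|U_t|_{\rho_n/2}\le C$. On the real axis, $U_t$ therefore has two bounded dose derivatives. Cauchy's estimate gives $|\partial_a^3U_t|\le C/\rho_n$.

Differentiate \eqref{e:wadeEIF} in $t$, and replace time derivatives using \eqref{e:CR}. The function $\partial_tD_t$ involves at most two dose derivatives of $U_t$. The function $\partial_t^2D_t$ involves at most three, and the third enters linearly. Hence
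\[
|D_t|+|\partial_tD_t|+T_n|\partial_t^2D_t|\le C.
\]
Also, $\mathrm{TV}(P_0,\bar P)\le C\delta_0$. By Lemma~\ref{l:onestep} and the law of large numbers, $P_0[D_0^2]\to P^*[(D^*)^2]>0$ in probability.

By \eqref{e:width}, Lemma~\ref{l:target} applies. It shows that $\hat t$ exists with probability tending to one, and that
\[
\psi_{\hat t}=\psi_0+\Pn[D_0]+O_p(\eps_0^2+n^{-1}).
\]
The error is $o_p(n^{-1/2})$. Lemma~\ref{l:onestep} and averaging over the folds give \eqref{e:AL}.

Between times $0$ and $\hat t$, the function $D_\full$ changes by $O(|\hat t|)$ uniformly. At time $0$, its squared distance from $D_\full^*$ in $L^2(\bar P)$ is $o_p(1)$, by the same bound as in Lemma~\ref{l:onestep}. The conditional Markov inequality transfers this to $L^2(\Pn)$. Consistency of the variance estimator follows from the law of large numbers. The limit is at least $P^*[(D^*)^2]>0$, so Slutsky's theorem gives the Wald intervals.
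\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:smooth}]
Put $\rho=n^{-1/4}$. Convolution preserves the range constraint and the normalization of $g$. The Gaussian density with standard deviation $\rho$ is entire, and its $L^1$ norm along the line $\Im a=b$ is $e^{b^2/(2\rho^2)}$. Hence $|U_0|_\rho\le\sqrt e\,B$.

Taylor's theorem gives $\|U_0-\tilde U\|_\infty\le B\rho^2$ and $\|\partial_a(U_0-\tilde U)\|_\infty\le B\rho$. If $\tilde\eps_j$ are the errors of $\tilde U$, then
\[
\eps_0\le\tilde\eps_0+Bn^{-1/2},\qquad \eps_1\le\tilde\eps_1+Bn^{-1/4}.
\]
We have $\tilde\eps_0=o_p(n^{-1/4})$, $\tilde\eps_1=o_p(1)$ and $\tilde\eps_0\tilde\eps_1=o_p(n^{-1/2})$. The rate conditions and \eqref{e:width} follow.
\end{proof}

\section{Proof of Theorem~\ref{t:fail}}

\subsection{An Unstable Solution}
When $\lambda\equiv1$, we have $\Omega=1$, and \eqref{e:CR} becomes
\begin{equation}\label{e:ADE}
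\partial_tq=-q(1-q)\,\partial_a\log g,
\qquad
\partial_t\log g=\partial_aq-\int g\,\partial_aq\,da.
\end{equation}
This system does not involve $Q$, and different values of $x$ evolve separately. Put
\begin{equation}\label{e:change}
q=\frac{1+\sin\Re\zeta}2,\qquad g=\frac{e^{\Im\zeta}}{\int e^{\Im\zeta}\,da}.
\end{equation}
Substitution shows that $(q,g)$ solves \eqref{e:ADE} whenever $|\Re\zeta|<\pi/2$ and
\begin{equation}\label{e:zeta}
\partial_t\zeta=\tfrac i2\cos(\Re\zeta)\,\partial_a\zeta.
\end{equation}
We construct a solution that grows out of $\zeta=0$, using norms of the kind introduced in \cite{DR}.

\begin{lemma}\label{l:ancient}
There are $\tau_0<0$ and a smooth function $Z(\tau,\theta)=e^{\tau-i\theta}+w(\tau,\theta)$ on $(-\infty,\tau_0]\times\R/2\pi\mathbb Z$ such that
\[
\partial_\tau Z=i\cos(\Re Z)\,\partial_\theta Z.
\]
The function $w$ and each of its partial derivatives are $O(e^{2\tau})$. The functions $\Re Z$ and $\Im Z$ extend holomorphically in $\theta$ to $|\Im\theta|\le|\tau|/5$. There, they and each of their $\theta$-derivatives are $O(e^{4\tau/5})$.
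\end{lemma}

\begin{proof}
For $f=\sum_{j\in\mathbb Z}f_j(\tau)e^{-ij\theta}$ with continuous coefficients, define
\[
\|f\|_\mu=\sum_j\sup_{\tau\le0}e^{-(\mu+|j|/4)\tau}|f_j(\tau)|.
\]
These norms increase with $\mu$, are invariant under complex conjugation, and satisfy $\|f\tilde f\|_{\mu+\tilde\mu}\le\|f\|_\mu\|\tilde f\|_{\tilde\mu}$.

We first solve $\partial_\tau w-i\partial_\theta w=f$, that is, $\partial_\tau w_j-jw_j=f_j$. Set
\[
w_j(\tau)=\int_{-\infty}^\tau e^{j(\tau-\sigma)}f_j(\sigma)\,d\sigma\quad(j\le2),
\qquad
w_j(\tau)=-\int_\tau^0e^{j(\tau-\sigma)}f_j(\sigma)\,d\sigma\quad(j\ge3).
\]
The number $2+|j|/4-j$ is positive for $j\le2$ and negative for $j\ge3$. Its absolute value is at least $(1+|j|)/16$. Therefore
\[
\|w\|_2+\|\partial_\theta w\|_2\le16\|f\|_2.
\]

Now seek $Z=\eps e^{\tau-i\theta}+w$, with $w$ in the ball $\|w\|_2+\|\partial_\theta w\|_2\le\eps$. The required forcing is $f=i(\cos\Re Z-1)\partial_\theta Z$. It is at least cubic in $(Z,\partial_\theta Z)$, and $\|Z\|_{3/4}+\|\partial_\theta Z\|_{3/4}\le3\eps$. Thus $\|f\|_2\le\|f\|_{9/4}\le C\eps^3$, and the map $w\mapsto f$ has Lipschitz constant at most $C\eps^2$. For small $\eps$, the contraction principle gives a solution.

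By the definition of the norm, $\Re w$ and $\Im w$ extend to $|\Im\theta|<|\tau|/4$ and are $O(e^{2\tau})$ there. Translate $\tau$ to remove the factor $\eps$, and take $\tau_0$ sufficiently negative. Cauchy's estimates then give the bounds on the $\theta$-derivatives. The equation gives those on the $\tau$-derivatives.
\end{proof}

\subsection{The Likelihood Along the Path}

\begin{proof}[Proof of Theorem~\ref{t:fail}]
Let $X$ be uniform on $\{0,1\}$, and set
\[
g^*\equiv1,\qquad q^*(a,0)=\tfrac12+\tfrac14\sin(2\pi a),\qquad q^*(a,1)=\tfrac12.
\]
The EIF $D^*$ equals $\frac\pi2\cos(2\pi a)$ on $\{x=0\}$ and zero on $\{x=1\}$. Enlarging $\rho_n$ only strengthens claim (1), so we may assume that $\rho_n\ge1/n$.

\medskip\noindent\textit{Step 1: the path.}
On $\{x=0\}$, start from $U^*$ and follow the path given by Lemma~\ref{l:CK}(b). It is defined on a fixed interval $[-T,T]$. On $\{x=1\}$, use \eqref{e:change} with
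\[
\zeta(t,a)=Z(\tau,\theta),\qquad \tau=\pi Mt-b,\qquad\theta=2\pi Ma,\qquad M=n^3,\qquad b=10\pi M\rho_n.
\]
This function solves \eqref{e:zeta}. Write $r=e^\tau$ for its amplitude. Let $t_1$ be the time at which $r=n^{-1/4}$. For large $n$, we have $0<t_1\le10\rho_n=o(n^{-1/2})$. We obtain a solution on $[-T,t_1]$, which is the unique path through its value $U_0$ by Theorem~\ref{t:iff}.

On $|\Im a|<\rho_n$ we have $|\Im\theta|<b/5$. By Lemma~\ref{l:ancient}, $\partial_a^j(U_0-U^*)=O(M^je^{-4b/5})$ on this strip. Since $b\ge10\pi n^2$, claim (1) follows. The bias-corrected estimator is then efficient by Lemma~\ref{l:onestep}.

On $\{x=1\}$, we have $g=1-r\sin\theta+O(r^2)$ and $\partial_\theta q=-\frac r2\sin\theta+O(r^2)$. Hence
\begin{equation}\label{e:blow}
\int g\,\partial_aq\,da=\int(g-1)\,\partial_aq\,da=\frac{\pi M}2\,r^2\bigl(1+O(r)\bigr).
\end{equation}
The contribution of $\{x=0\}$ to $\psi_t$ is bounded. In particular, $\psi_t\ge-C$ along the whole path.

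\medskip\noindent\textit{Step 2: the score.}
On $\{x=1\}$, the log-likelihood ratio of $p_t$ to $p^*$ is
\[
f_\tau=\log g+\log\bigl(1+(2y-1)\sin\Re Z\bigr)=rf^\circ+\tilde f_\tau,
\qquad f^\circ=(2y-1)\cos\theta-\sin\theta.
\]
The function $\tilde f_\tau$ and its first two $\tau$-derivatives are $O(r^2)$. In a given fold,
\[
L'(t)=S_0(t)+\pi M\,S_1(\tau),
\quad
S_0(t)=\Pn[\mathbf 1_{X=0}D_t],
\quad
S_1(\tau)=\Pn[\mathbf 1_{X=1}\partial_\tau f_\tau].
\]

Put $\xi_0=\sqrt n\,\Pn[D^*]$ and $\xi_1=\sqrt n\,\Pn[\mathbf 1_{X=1}f^\circ]$. Given $X=1$, the angle $\theta$ is uniform modulo $2\pi$, and $Y$ is an independent fair coin. The joint law of the two summands therefore does not depend on $n$. They are centered and have disjoint supports. By the central limit theorem, $(\xi_0,\xi_1)$ converges in law to a pair of independent, centered, nondegenerate normal variables.

On $\{x=0\}$, the function $D_t$ is Lipschitz in $t$. Since $t_1=o(n^{-1/2})$,
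\begin{equation}\label{e:S0}
\sqrt n\,S_0(t)=\xi_0+o(1)\qquad\text{uniformly on }[0,t_1].
\end{equation}

Let $\E_1$ denote expectation under $P^*$ given $X=1$. We have $\E_1[e^{f_\tau}\partial_\tau f_\tau]=0$ and $\E_1[(f^\circ)^2]=1$. Hence
\[
\E_1[\partial_\tau f_\tau]=\E_1[(1-e^{f_\tau})\partial_\tau f_\tau]=-r^2\bigl(1+O(r)\bigr).
\]
The function $k_\tau=\mathbf 1_{X=1}e^{-\tau}\partial_\tau\tilde f_\tau$ and its $\tau$-derivative are $O(e^\tau)$. With $\tau_1=-\frac14\log n$, it follows that
\[
\E\sup_{\tau\le\tau_1}\bigl|(\Pn-P^*)[k_\tau]\bigr|
\le\int_{-\infty}^{\tau_1}\E\bigl|(\Pn-P^*)[\partial_\tau k_\tau]\bigr|\,d\tau\le Cn^{-3/4}.
\]
Consequently, uniformly for $r\le n^{-1/4}$,
\begin{equation}\label{e:S1}
S_1(\tau)=\frac r{\sqrt n}\Bigl(\xi_1-\frac{\sqrt n\,r}2\bigl(1+o(1)\bigr)+o_p(1)\Bigr).
\end{equation}

\medskip\noindent\textit{Step 3: the first zero.}
For $t\le0$ we have $\pi MS_1=O(e^{-n})$. With probability tending to one, the sign of $L'(0)$ is therefore that of $\xi_0$.

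Suppose first that $\xi_0<0$, so that the algorithm moves to negative times. The function $S_0$ is the empirical score of the path through $U^*$. By Lemma~\ref{l:target}, with probability tending to one, $S_0'\le-c$ on a fixed interval about zero. Thus $\hat t$ exists and is $O_p(n^{-1/2})$. The amplitude at $\hat t$ is at most $e^{-b}$.

Suppose next that $\xi_0>0$. Fix a large $K$, and consider the event $\xi_1<K/4$. At the time when $r=K/\sqrt n$, equation \eqref{e:S1} gives $\pi MS_1\le-cK^2M/n$, apart from an event of vanishing probability. Since $S_0$ is bounded, $L'$ is negative at that time. The first zero thus lies in $(0,t_1)$, and its amplitude $\hat r$ is at most $K/\sqrt n$. Letting $K\to\infty$ shows that the zero exists with probability tending to one and that $\hat r=O_p(n^{-1/2})$.

In both cases, $\|U_{\hat t}-U^*\|_\infty\le C(|\hat t|+\hat r)=O_p(n^{-1/2})$. This proves claim (2).

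Finally, fix $\delta>0$, and consider the event that $\xi_0>\delta$ and $\xi_1>\delta$ in the first fold. Apart from an event of vanishing probability, \eqref{e:S0} and \eqref{e:S1} show that $S_0$ and $S_1$ are both positive at all $t\ge0$ with $r\le\delta/\sqrt n$. Hence $\hat r>\delta/\sqrt n$. Since $\hat Q(\{1\})\to1/2$ in probability, \eqref{e:blow} gives
\[
\psi_{\hat t}\ge c\,\delta^2M/n-C=c\,\delta^2n^2-C.
\]
The estimate from the second fold is at least $-C$. Thus $\hat\psi_\CF-\psi(P^*)>n$ for large $n$. The limiting probability of the event tends to $1/4$ as $\delta\downarrow0$, which proves claim (3).
\end{proof}

\section{Analysis in Scales of Banach Spaces}

We use the following autonomous form of the abstract Cauchy--Kovalevskaya theorem.

\begin{theorem}[Nishida \cite{Nis}]\label{t:nishida}
Let $(\mathcal B_\sigma)_{0<\sigma\le1}$ be Banach spaces with $\mathcal B_\sigma\subset\mathcal B_{\sigma'}$ and $\|\cdot\|_{\sigma'}\le\|\cdot\|_\sigma$ for $\sigma'<\sigma$. Suppose that, for all $\sigma'<\sigma<1$, the map $F$ sends $\{u\in\mathcal B_\sigma:\|u\|_\sigma<\kappa\}$ into $\mathcal B_{\sigma'}$, and that on this ball
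\[
\|F(u)-F(\tilde u)\|_{\sigma'}\le\frac{C\|u-\tilde u\|_\sigma}{\sigma-\sigma'},
\qquad
\|F(0)\|_\sigma\le\frac C{1-\sigma}.
\]
Then there are $c>0$ and a solution of $\dot u=F(u)$, $u(0)=0$, with the following property. For every $\sigma<1$, the solution is $C^1$ on $|t|<c(1-\sigma)$ with values in $\mathcal B_\sigma$, and $\|u(t)\|_\sigma<\kappa$ there.
\end{theorem}

The constant $c$ can be taken to depend only on $C$ and $\kappa$. This is visible in the proof. It also follows by applying the theorem to the $\ell^\infty$ direct sum of any sequence of such problems.

\begin{lemma}\label{l:CK}
\begin{enumerate}
\item[(a)] If $\psi$ is an analytic parameter of local type with $m\le1$, then there is an analytic path through every $p\in\M^\omega_\rho$.
\item[(b)] Suppose that Assumption~\ref{a:weight} holds, and fix $\eta,B>0$. There are $\rho_0,c,C>0$ with the following property. Let $0<\rho\le\rho_0$, and let $U_0$ be a nuisance pair with values in $[\eta,1-\eta]\times[\eta,1/\eta]$ and $|U_0|_\rho\le B$. Then, for every $Q$, there is a classical path through $U_0$ on $|t|\le c\rho$ with $|U_t|_{\rho/2}\le C$.
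\end{enumerate}
\end{lemma}

\begin{proof}
Write $V$ for $p$ in case (a) and for $U$ in case (b). In case (a) we complexify $z$. In case (b) we complexify only $a$, and require joint continuity in $(a,x)$. Let $\partial$ denote derivatives in the complexified variables.

Let $\mathcal B_\sigma$ consist of the functions that are real on the real domain, are holomorphic on the strip of half-width $\sigma\rho$, and have finite norm
\[
\|V\|_\sigma=\sum_{|\alpha|\le2}\sup|\partial^\alpha V|.
\]
Multiplication and integration over $a$ are bounded operations in these norms, with constants independent of $\sigma\rho$. In case (a), decreasing $\rho$ ensures that $\|V_0\|_1\le B$, with one constant $B$ for all smaller widths.

Let $E(V)$ be a real-analytic function of $(z,V,\partial V)$ in case (a), or of $(V,\partial V)$ in case (b). On the strip, its arguments at $V_0$ lie within $C\rho$ of a fixed real compact set. Choose $\rho_0\le1$ and $\kappa$ small. For $\|V-V_0\|_\sigma<\kappa$, the arguments then stay in a fixed compact subset of a domain on which $E$ is holomorphic.

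Third derivatives of $V$ enter $\partial^\alpha E(V)$, $|\alpha|\le2$, only linearly. Cauchy's estimate therefore gives, for $V,\tilde V$ in this ball and $\sigma'<\sigma\le1$,
\begin{equation}\label{e:ovs}
\|E(V)\|_{\sigma'}\le\frac C{\rho(\sigma-\sigma')},
\qquad
\|E(V)-E(\tilde V)\|_{\sigma'}\le\frac{C\|V-\tilde V\|_\sigma}{\rho(\sigma-\sigma')}.
\end{equation}

For small $\kappa$, the scalars $\psi$ and $1/\Omega$ are bounded and Lipschitz on the normalized elements of the ball. This follows from \eqref{e:line} in case (a), and from \eqref{e:wade}, uniformly in $Q$, in case (b).

By \eqref{e:EIF} and \eqref{e:CR}, each component of the vector field $F$ is a finite sum of terms of two kinds. The first is a product of such scalars with some $E(V)$. The second is a product of such scalars with a component of $V$ and with $\int E(V)\,da$. Hence \eqref{e:ovs} also holds with $F$ in place of $E$.

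The field preserves the normalization: $\Pi F=0$ in case (a), and the $g$-component of $F$ integrates to zero in case (b). Apply Theorem~\ref{t:nishida} to $u\mapsto\rho F(V_0+u)$ on the closed subspaces defined by this constraint. Taking $\sigma=1/2$ and rescaling time by $\rho$ proves both claims.
\end{proof}

\end{document}
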